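# Instance-Optimal Graph Sparsification with Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that releases a spectral sparsifier of a weighted graph under pure differential privacy. Arora and Upadhyay pay for approximate privacy with a complete graph of weighted degree $\widetilde O(\sqrt n)$ on all $n$ vertices. We replace it by a complete graph of polylogarithmic weighted degree on a set of *landmarks*, which are pairwise far apart in effective resistance. A lower bound that holds around every graph shows that this distortion is optimal, up to polylogarithmic factors in its weight and in the resistance scale, once there are enough landmarks. The same algorithm protects each pair of vertices in proportion to its effective resistance, so a typical edge of a dense graph loses almost no privacy.

## 1 Introduction

The edges of a contact or communication network record private relations between people whose identities are often public. An analyst usually needs only the large-scale structure of such a network: its cuts, its clusters and its low-frequency eigenvectors. A spectral sparsifier of a graph $\mathcal G$ retains all of these. It is a sparse graph $\widetilde{\mathcal G}$ whose Laplacian satisfies

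$$(1-\varepsilon)L_{\mathcal G}\preceq L_{\widetilde{\mathcal G}}\preceq(1+\varepsilon)L_{\mathcal G}.\tag{1}$$

No edge-private algorithm achieves (1) on every input. Arora and Upadhyay [1, Theorem 3] therefore sparsify $(1-\frac wn)L_{\mathcal G}+\frac wnL_n$ under $(\alpha,\beta)$-differential privacy, where $L_n$ is the Laplacian of the complete graph and $w=\widetilde O(\sqrt n/(\alpha\varepsilon))$. Every input receives the same distortion, however well connected it is. How much distortion does a *given* graph need, and can one efficient algorithm attain that amount on all graphs?

Our contributions are the following.

1. **Pure privacy in polynomial time.** We obtain additive spectral error $\widetilde O(1/(\alpha\varepsilon))$ with $\beta=0$ and $O(n/\varepsilon^2)$ edges, for arbitrary nonnegative weights (Theorem 3).
2. **Distortion adapted to the input.** The additive term is supported on a set $T$ whose pairwise effective resistances are $\widetilde\Omega(\alpha\varepsilon^2)$. Its total weight is $\widetilde O((|T|-1)/(\alpha\varepsilon))$. A corresponding lower bound holds even for algorithms that know a subgraph of the input in advance (Theorem 7).
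3. **Privacy loss proportional to resistance.** The realized privacy loss of a pair $e$ never exceeds $\alpha$. With high probability it is also $\widetilde O(R_{\mathcal G}(e)/\varepsilon^2)$, up to an inverse-polynomial term.

The closest spectral results are purely additive. Liu, Upadhyay and Zou [2] obtain error $\widetilde O(\Delta/\alpha)$ for maximum unweighted degree $\Delta$. Fan et al. [3] obtain $\widetilde O((n\Delta)^{1/4}/\sqrt\alpha+1/\alpha)$, with a refinement that also grows polynomially in $n$.

More is known for cuts. After Aamand et al. [4] and Fan et al. [3], Eliáš et al. [5] reached relative error $\varepsilon$ with additive error $\widetilde O(n/(\alpha\varepsilon))$. Liu and Meng [6] then proved the tight worst-case bound $\Theta(n\log n/(\alpha\varepsilon))$. These algorithms need $\beta>0$, and for $\beta=0$ the comparison in [5] lists only an exponential-time mechanism. Our guarantee is spectral, pure and dependent on the instance. On worst-case cuts, its logarithmic factor is larger than that of [6].

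## 2 Preliminaries and Notations

A graph on $V=[n]$ is a vector $w\in\mathbb R^N_{\ge0}$ indexed by the $N=\binom n2$ pairs of vertices. For $e=\{u,v\}$ let $b_e=\mathbf 1_u-\mathbf 1_v$. The Laplacian is $L_{\mathcal G}=L_w=\sum_ew_eb_eb_e^\top$. A *supergraph* of $\mathcal G$ is a graph with weights $w'\ge w$.

Two graphs are neighbors if they differ on one pair, by at most $1$. An algorithm $\mathcal M$ is $(\alpha,\beta)$-differentially private if $\Pr[\mathcal M(\mathcal G)\in S]\le e^\alpha\Pr[\mathcal M(\mathcal G')\in S]+\beta$ for all neighbors and all events $S$.

**Definition 1** (Resistance packing). The effective resistance of a pair $e$ is
$$R_{\mathcal G}(e)=\sup\{(b_e^\top x)^2:x^\top L_{\mathcal G}x\le1\}\in(0,\infty].$$
A set $T\subseteq V$ is *$\rho$-separated* if every pair in $T$ has resistance greater than $\rho$. We write $P_{\mathcal G}(\rho)$ for the largest size of such a set.

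**Notations.** $L_T$ is the Laplacian of the unweighted complete graph on $T$, and $I_T$ is the diagonal indicator matrix of $T$. For nonempty $T$, the matrix $L_T/|T|$ is an orthogonal projection of rank $|T|-1$, and

$$\frac{x^\top L_Tx}{|T|}=\min_{c\in\mathbb R}\sum_{u\in T}(x_u-c)^2 .\tag{2}$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $\Phi_{\mathcal G}(S)$ for the weight of the cut $(S,V\setminus S)$. The relation $\pm X\preceq A$ means $-A\preceq X\preceq A$. Running times assume real arithmetic with exact Gaussian and geometric sampling. A Cholesky factor can replace each matrix square root.

## 3 Private Graph Sparsification with Landmarks

To compare additive terms of different shapes, we measure them by total weight.

**Definition 2** (Distortion). The *$\varepsilon$-distortion* of $\widetilde{\mathcal G}$ with respect to $\mathcal G$ is the least total weight of a graph $\mathcal F$ such that $\pm(L_{\widetilde{\mathcal G}}-L_{\mathcal G})\preceq\varepsilon L_{\mathcal G}+L_{\mathcal F}$.

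Existing methods face two obstacles. The complete-graph overlay of Blocki et al. [7], used in [1], perturbs every direction orthogonal to $\mathbf 1$. Even at constant weighted degree, it would mask all eigenvalues much smaller than $1$. The semidefinite oracles of [5, 6, 8] control an error summed over all vertices. This suffices for cuts, but it does not control each direction separately.

### 3.1 A High-level Overview of Our Algorithm

**Choosing landmarks.** We approximate $L_{\mathcal G}+\lambda I+\omega I_T$ while repeatedly halving $\lambda$, and use each approximation to precondition the next. This schedule comes from streaming sparsification [9], and recursive private preconditioning appears in [10]. The new element is $T$. Viewing the diagonal terms as edges to a ground vertex, we add a vertex to $T$ only when its estimated resistance to the ground becomes too large. This keeps the sensitivity bounded as $\lambda$ tends to zero.

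**Estimating a preconditioned Laplacian.** Each round estimates a matrix $\sum_ew_ev_ev_e^\top\preceq I$ with public unit vectors $v_e$. We use private multiplicative weights [11], driven by Gaussian test vectors as in [8]. Following PREM [12] and its fractional form in [5], each phase settles half of the remaining mass.

Our test vectors come from a noisy power method (compare [3, 13]) whose matrix changes at every step. The main technical point is that such a method still controls the *average* of these noncommuting matrices. The argument is inspired by the interpolation proof of the multivariate Golden–Thompson inequality [14].

**Obtaining pure privacy.** The graph is accessed only through linear queries with Gaussian noise. We make the whole interaction purely private by first adding discrete Laplace noise that is zero with high probability. Laplace input smoothing is Zou's approach to pure query release [15]; see also Fitzsimons [16]. We claim no novelty for that idea, and we prove the coordinatewise version that we need.

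---

**Algorithm 1** LANDMARK-SPARSIFY$(\mathcal G,\varepsilon,\alpha,\delta)$

**Input:** A graph with weights $w$, accuracy $\varepsilon$, privacy parameter $\alpha$, failure probability $\delta$.
**Output:** A graph $\widetilde{\mathcal G}$ and a set $T$.

Let $t_*=\lceil\log_2(144n^3/(\varepsilon\delta^2))\rceil$ and $\lambda_t=2^{-t}\cdot12n^2\omega/(\varepsilon\delta^2)$. The number $\omega$ and the random vector $Z$ are specified in Appendix B.2.

1. **Smooth.** Replace $w$ by $w+Z$.
2. **Initialize.** Set $T=\emptyset$ and $\bar w_e=\max\{0,w_e+(\omega/\delta)\zeta_e\}$, with independent $\zeta_e\sim\mathcal N(0,1)$.
3. **For** $t=1,\dots,t_*$:
   - (a) Let $B=L_{\bar w}+\lambda_tI+\omega I_T$. While some $u$ has $(B^{-1})_{uu}>4/\omega$, add the first such $u$ to $T$ and update $B$.
   - (b) Set $H=2B$, $\rho_e=b_e^\top H^{-1}b_e$ and $v_e=H^{-1/2}b_e/\sqrt{\rho_e}$.
   - (c) Compute $\widehat h=\text{ESTIMATE}(v,\rho\circ w,\varepsilon/12,\delta/(3t_*))$ by Algorithm 2. Set $\bar w_e=\widehat h_e/\rho_e$.
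4. **Output** $T$ and a $(1\pm\varepsilon/3)$ spectral sparsifier of $\bar w$ (Fact A1).

---

### 3.2 Main Result

The *transcript* of a run is the list of answers to its Gaussian queries. It determines the output, and it does not include $Z$.

**Theorem 3** (Private spectral sparsification with landmarks). *Let $n\ge2$, $0<\alpha\le1$, $0<\varepsilon,\delta\le1/2$ and $\ell=\log_2(n/(\varepsilon\delta))$. For a suitable*
$$\omega=O\!\left(\frac{\ell^8}{\alpha\varepsilon^2}\right),$$
*Algorithm 1 runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$, outputs a nonnegatively weighted graph with $O(n/\varepsilon^2)$ edges, and has the following properties.*

1. *It is $(\alpha,0)$-differentially private.*
2. *On every input $\mathcal G$, with probability at least $1-\delta$, the set $T$ is nonempty and $(1/\omega)$-separated in $\mathcal G$, and*
$$(1-\varepsilon)L_{\mathcal G}-\frac{\varepsilon\omega}{|T|}L_T\ \preceq\ L_{\widetilde{\mathcal G}}\ \preceq\ (1+\varepsilon)L_{\mathcal G}+\frac{\varepsilon\omega}{|T|}L_T.\tag{3}$$
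3. *Let $Q_w$ be the density of the transcript on input $w$. Each transcript $o$ determines numbers $\alpha_e(o)\le\alpha$ such that*
$$\left|\ln\frac{Q_w(o)}{Q_{w'}(o)}\right|\le\sum_e\alpha_e(o)\,|w_e-w'_e|\qquad\text{for all }w,w'.$$
*On input $\mathcal G$, with probability at least $1-\delta$, every pair satisfies $\alpha_e(o)\le\alpha\delta+O(\ell^8R_{\mathcal G}(e)/\varepsilon^2)$.*

Since $L_T/|T|\preceq L_n/n$, the additive spectral error is at most $O(\ell^8/(\alpha\varepsilon))$ on every graph. To obtain the form used in [1], add $\frac\omega{|T|}L_T$ before Step 4. By (7) below, the output is then a $(1\pm\varepsilon)$ sparsifier of $L_{\mathcal G}+\frac\omega{|T|}L_T$.

Item 3 is an ex-post, per-instance guarantee in the spirit of [17, 18], where leverage scores govern the privacy loss of regression. By Foster's theorem, on an unweighted graph with edge set $E$ the average of $\alpha_e$ over $E$ is at most $\alpha\delta+O(\ell^8n/(\varepsilon^2|E|))$.

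**Proof Sketch of Theorem 3.** A *Gaussian query algorithm* accesses $w\in\mathbb R^N$ through a fixed number of answers $o_i=Y_iw+\zeta_i$. Here the $\zeta_i$ are independent standard Gaussian vectors of fixed dimensions, and the matrix $Y_i$ is a function of the earlier answers. Taking $Y_i=0$ supplies public randomness. The *exposure* of coordinate $e$ is
$$\mu_e(o)=\Big(\sum_i\|Y_i\mathbf 1_e\|^2\Big)^{1/2}.$$
The proof rests on two statements.

**Proposition 4.** *Let $v_1,\dots,v_N\in\mathbb R^n$ be public unit vectors, let $M(w)=\sum_ew_ev_ev_e^\top$, and let $0<\gamma,\delta\le1/2$. ESTIMATE$(v,w,\gamma,\delta)$ is a polynomial-time Gaussian query algorithm. It always returns a vector $\widehat h\ge0$, and its exposures are always at most $\kappa=O(\gamma^{-2}\log^7(n/(\gamma\delta)))$. If $w\ge0$ and $M(w)\preceq I$, then $\|M(\widehat h)-M(w)\|\le\gamma$ with probability at least $1-\delta$.*

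**Lemma 5.** *Suppose the exposures of a Gaussian query algorithm always lie in $[\mu_-,\mu_+]$, where $\mu_->0$. Put $K=1+\lceil\log_2(\mu_+/\mu_-)\rceil$ and $\Lambda=\ln(6NK/\delta)$. There is an efficiently samplable, input-independent vector $Z$ with $\Pr[Z\ne0]\le\delta/3$ such that the transcript density $Q_w$ on input $w+Z$ satisfies*
$$|\ln Q_w(o)-\ln Q_{w'}(o)|\le2\sqrt\Lambda\sum_e\mu_e(o)|w_e-w'_e|\qquad\text{for all }o,w,w'.$$

Step 3(a) enforces $\rho_e\le8/\omega$ on every run, accurate or not. Together with these two statements, this gives pure privacy. On an accurate run we also have $H\succeq L_{\mathcal G}$, so Proposition 4 applies and $\rho_e\le R_{\mathcal G}(e)$. A vertex close to an existing landmark is close to the ground, so it is never added to $T$. After the last round, $\lambda_{t_*}I$ is dominated by $L_{\mathcal G}+\omega I_T$, and (2) converts $I_T$ into $L_T/|T|$. Full proofs are in Appendix B.

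## 4 Applications of Theorem 3

Post-processing gives the following purely private, polynomial-time algorithms.

**Theorem 6.** *Suppose (3) holds.*

1. *Every cut satisfies $|\Phi_{\widetilde{\mathcal G}}(S)-\Phi_{\mathcal G}(S)|\le\varepsilon\Phi_{\mathcal G}(S)+\varepsilon\omega\min\{|S\cap T|,|T\setminus S|\}$.*
2. *A $c$-approximate maximum cut of $\widetilde{\mathcal G}$ has weight at least $c\frac{1-\varepsilon}{1+\varepsilon}\max_S\Phi_{\mathcal G}(S)-\varepsilon\omega(|T|-1)$ in $\mathcal G$.*
3. *Among $n\times k$ matrices with orthonormal columns orthogonal to $\mathbf 1$, let $U$ minimize $\mathrm{Tr}(U^\top L_{\widetilde{\mathcal G}}U)$, and let $\mathsf{OPT}$ be the corresponding minimum for $\mathcal G$. Then $\mathrm{Tr}(U^\top L_{\mathcal G}U)\le\frac{1+\varepsilon}{1-\varepsilon}\mathsf{OPT}+4\varepsilon\omega\min\{k,|T|-1\}$.*

*Proof.* Item 1 follows from $\mathbf 1_S^\top L_T\mathbf 1_S=|S\cap T||T\setminus S|$. For the other items, apply (3) to the returned solution and to an optimal one. In item 2 each application loses at most $\varepsilon\omega(|T|-1)/2$, the total weight of the additive graph. In item 3 each loses at most $\varepsilon\omega\min\{k,|T|-1\}$, since $L_T/|T|$ is a projection. ∎

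| Problem | Earlier additive error ($\beta>0$) | This paper ($\beta=0$) |
|---|---|---|
| Quadratic form at $x$ | $\widetilde O(\sqrt n)\lVert x\rVert^2$ [1] | $\widetilde O(1)\min_c\sum_{u\in T}(x_u-c)^2$ |
| Cut $S$ | $O(n\log n)$ [6] | $\widetilde O(\min\{\lvert S\cap T\rvert,\lvert T\setminus S\rvert\})$ |
| MAX-CUT | $O(n\log n)$, from [6] | $\widetilde O(\lvert T\rvert-1)$ |
| Eigenmap | $\widetilde O(k\sqrt n)$, from [1] | $\widetilde O(\min\{k,\lvert T\rvert-1\})$ |

Table 1: General graphs, with constant $\alpha,\varepsilon$ and inverse-polynomial $\beta,\delta$.

If $V$ splits into $k$ sets of resistance diameter at most $1/\omega$, then $|T|\le k$. These sets need not be expanders.

For example, take a $p\times p$ grid, replace each vertex by $q$ copies, and replace each edge by $K_{q,q}$. Spreading the grid's electrical flows evenly over the copies shows that all resistances are $O(1/q+(\log p)/q^2)$. For constant $\alpha$ and $\varepsilon$, a polylogarithmic $q$ therefore gives $|T|=1$, and (1) holds exactly. This graph has spectral gap $\widetilde O(1/n)$ and a balanced cut of weight $\widetilde O(\sqrt n)$. Both lie far below the earlier errors in Table 1.

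## 5 A Lower Bound Around Every Graph

**Theorem 7.** *Let $0<\alpha\le1$, $0\le\beta\le\alpha/100$, and let $k$ be an integer with $1\le k\le10^{-6}/\varepsilon^2$. Let $\mathcal G$ be any graph with an $(\alpha/k)$-separated set $T$ of size at least $2k$. For every $(\alpha,\beta)$-differentially private algorithm, there is a supergraph of $\mathcal G$ on which, with probability greater than $1/20$, the $\varepsilon$-distortion exceeds*
$$\frac{\sqrt k\,|T|}{4000\,\alpha}.$$
*The supergraph adds only edges of weight $\lceil1/\alpha\rceil$ inside $T$, at most $k$ at each vertex.*

This gives the precise sense of instance optimality. Fix $\mathcal G$ and $\varepsilon\le10^{-3}$. Let $D(\mathcal G)$ be the least distortion that a private algorithm designed for $\mathcal G$ can guarantee, with probability $19/20$, on all supergraphs of $\mathcal G$. Adding edges does not increase resistances. Hence, for an absolute constant $C$,

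$$\Omega\!\left(\frac{P_{\mathcal G}(C\alpha\varepsilon^2)}{\alpha\varepsilon}\right)\le D(\mathcal G)\le O\!\left(\frac{\ell^8}{\alpha\varepsilon}\Big(P_{\mathcal G}\big(\tfrac{\alpha\varepsilon^2}{C\ell^8}\big)-1\Big)\right).$$

The lower bound takes $k=\lfloor10^{-6}\varepsilon^{-2}\rfloor$ and applies when $P_{\mathcal G}(C\alpha\varepsilon^2)\ge\varepsilon^{-2}$. Without that condition, $k=1$ still gives $\Omega((P_{\mathcal G}(\alpha)-1)/\alpha)$. Algorithm 1 attains the upper bound without knowing $\mathcal G$.

## 6 Discussion

The packing numbers of the resistance metric govern the cost of private spectral sparsification, and pure privacy attains this cost in polynomial time. Two gaps remain. The factor $\ell^8$ is unlikely to be necessary, since one logarithm suffices for worst-case cuts under approximate privacy [6]. Also, our two bounds evaluate $P_{\mathcal G}$ at radii that differ by a polylogarithmic factor, and $P_{\mathcal G}$ can change sharply between those radii.

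# Supplementary Material

## A Standard Facts

**Fact A1** (Batson, Spielman and Srivastava [19]). For $0<\varepsilon<1$, a deterministic polynomial-time algorithm finds a reweighted subgraph with $O(n/\varepsilon^2)$ edges that satisfies (1).

**Fact A2** (Electrical networks). Every graph on $n$ vertices satisfies $\sum_{e:w_e>0}w_eR(e)\le n-1$ (Foster's theorem). Given $T\subseteq V$, there is a nonnegatively weighted graph $\mathcal S$ on $T$, the Schur complement, with the same resistances on $T$. Each $y\in[-1,1]^T$ has a harmonic extension $x\in[-1,1]^V$ with $x^\top L_{\mathcal G}x=y^\top L_{\mathcal S}y$. We take $x=0$ on components that miss $T$.

**Fact A3** (Consequence of [20, Lemma 1]). Let $U$ be the squared norm of a centered Gaussian vector, with $\mathsf EU=\sigma$. Its subexponential norm is $O(\sigma)$. The average of $r$ independent copies lies in $[\sigma/2,2\sigma]$ with probability at least $1-2e^{-r/16}$.

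**Fact A4** (Maximal Bernstein inequality). Let $D_1,\dots,D_s$ be martingale differences with conditional subexponential norms at most $b$. For $1\le u\le s$, we have $\max_{t\le s}\sum_{j\le t}D_j\le O(b\sqrt{su})$ with probability at least $1-e^{-u}$.

**Fact A5** (Entropic regret, [21, Theorem 2.11]). Let $\mathcal P\subseteq\{h\in\mathbb R^N_{\ge0}:\|h\|_1\le W\}$ be nonempty, compact and convex. There is a deterministic learner that chooses $h_j\in\mathcal P$ from $z_1,\dots,z_{j-1}\in[-b,b]^N$ and satisfies
$$\sum_{j\le t}\langle w-h_j,z_j\rangle\le O\big(bW\sqrt{s\ln(N+1)}\big)\qquad\text{for all }t\le s,\ w\in\mathcal P.$$
It is follow-the-regularized-leader with the entropy of $(h/W,\,1-\|h\|_1/W)$. Computing each iterate inside $\mathcal P$ to $\ell_1$ accuracy $W/s$ adds at most $bW$ to the regret. For the semidefinite sets used below, this takes polynomial time.

**Fact A6** (Bernstein's polynomial inequality). A real polynomial $p$ of degree at most $m$ satisfies $|p'(0)|\le2m\max_{|t|\le1/2}|p(t)|$.

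## B Missing Proofs of Section 3 and Section 5

### B.1 Utility Proof: Proposition 4

We first show that a sum of symmetric matrices is controlled by its ordered products of length $m$.

**Lemma 8.** *Let $Y_1,\dots,Y_s$ be real symmetric matrices with $\sum_j\|Y_j\|^2\le1$, and let $m\ge1$. Define $S_j^0=I$ and, for $k\ge1$,*
$$S_0^k=0,\qquad S_j^k=S_{j-1}^k+Y_jS_{j-1}^{k-1}.$$
*If $\|S_j^m\|\le2^m/\sqrt s$ for all $j\le s$, then $\|\sum_jY_j\|\le4m$.*

*Proof.* Put $F_j(z)=\sum_{k=0}^mz^kS_j^k$. Then $F_0=I$ and
$$F_j(z)=(I+zY_j)F_{j-1}(z)-z^{m+1}Y_jS_{j-1}^m.$$
Take $z=\mathrm it$ with $t$ real and $|t|\le1/2$. By symmetry of $Y_j$,
$$\|I+zY_j\|=(1+t^2\|Y_j\|^2)^{1/2}\le e^{\|Y_j\|^2/8}.$$
Unrolling the recursion and using $\sum_j\|Y_j\|\le\sqrt s$ gives
$$\|F_s(\mathrm it)\|\le e^{1/8}\Big(1+2^{-m-1}\sum_j\|Y_j\|\,\|S^m_{j-1}\|\Big)\le\tfrac32e^{1/8}<2.$$
For a real unit vector $x$, the polynomial $p(t)=\operatorname{Im}\,x^\top F_s(\mathrm it)x$ has degree at most $m$, and $p'(0)=x^\top(\sum_jY_j)x$. Fact A6 completes the proof. ∎

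In the rest of this subsection, $w,\gamma,\delta$ are the arguments of ESTIMATE and $\ell=\log_2(n/(\gamma\delta))$. Set

$$J=\lceil\log_2(2n/\gamma)\rceil,\qquad m=\lceil C_1\ell\rceil,\qquad s=\left\lceil\frac{64J^2m^2\ell}{c^2\gamma^2}\right\rceil,$$
$$\eta=\frac c{\sqrt{s\ell}},\qquad r=\lceil C_2\ell\rceil,\qquad\theta=C_3\sqrt{m\ell}.$$

The absolute constants are chosen in this order: $c\le1$ small, then $C_1$ large enough that $4^m\ge mns$, then $C_2$ and $C_3$ large. Thus $s=O(\ell^5/\gamma^2)$. Let $\operatorname{clip}$ denote truncation to $[-\theta,\theta]$, and define
$$\mathcal P_W=\{h\ge0:\ M(h)\preceq I,\ \|h\|_1\le W\}.$$

---

**Algorithm 2** ESTIMATE$(v,w,\gamma,\delta)$

Set $\widehat h=0$ and $W=n$. Run the following phase $J$ times, then return $\widehat h$.

1. **For** $j=1,\dots,s$:
   - (a) Obtain $h_j\in\mathcal P_W$ from the learner of Fact A5, started afresh in this phase with $b=32m$.
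   - (b) Run $2r$ independent *probes*. A probe draws $g^0\sim\mathcal N(0,I_n)$, sets $g^0_i=g^0$ for all $i$, and sets $g_0^k=0$ for $1\le k\le m$. For $1\le i<j$ and $1\le k\le m$, it computes
   $$g_i^k=g_{i-1}^k+\eta\sum_ea_{i,e}(w_e-h_{i,e})\operatorname{clip}(v_e^\top g_{i-1}^{k-1})\,v_e+\zeta_i^k\tag{4}$$
   with fresh $\zeta_i^k\sim\mathcal N(0,I_n/s)$. It reports
   $$U_e=\sum_{k=0}^m(v_e^\top g^k_{j-1})^2,\qquad\Gamma_e=\sum_{k=1}^m(v_e^\top g^k_{j-1})(v_e^\top g^{k-1}_{j-1}).$$
   - (c) Set $a_{j,e}=1$ if the average of $U_e$ over the first $r$ probes is at most $4(m+1)$. Otherwise set $a_{j,e}=0$.
   - (d) Let $z_{j,e}$ be $a_{j,e}$ times the average of $\Gamma_e$ over the last $r$ probes. Give $z_j$ to the learner, with entries truncated to $[-32m,32m]$.
2. **Average.** Put $\bar a=\frac1s\sum_ja_j$ and $\bar h=\frac1s\sum_ja_j\circ h_j$.
3. **Update.** Set $\widehat h\leftarrow\widehat h+\bar h$, $w\leftarrow(\mathbf 1-\bar a)\circ w$ and $W\leftarrow W/2$.

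---

**Lemma 9.** *Suppose a phase starts with $w\in\mathcal P_W$ and $W\le n$. With probability at least $1-\delta/J$,*
$$\|(\mathbf 1-\bar a)\circ w\|_1\le W/2\qquad\text{and}\qquad\|M(\bar a\circ w)-M(\bar h)\|\le\gamma/(2J).$$

*Proof.* Let $X_j=M(a_j\circ(w-h_j))$. Since $-M(h_j)\preceq X_j\preceq M(w)$, we have $\|X_j\|\le1$. We analyze the process with the clipping in (4) removed, and restore it in Step 6. A probe then obeys
$$g_i^k=g_{i-1}^k+\eta X_ig_{i-1}^{k-1}+\zeta_i^k.$$

Write $\mathsf E_*$ for expectation over a fresh probe of this kind, with the matrices $X_i$ held fixed. Such a probe is jointly Gaussian and centered. For $k\ge1$ put $f_j^k=\eta\sum_{i\le j}X_ig_{i-1}^{k-1}$, and define
$$\Psi_j=\sum_{k=1}^m\mathsf E_*\|f_j^k\|^2,\qquad\sigma_{j,e}=\sum_{k=0}^m\mathsf E_*(v_e^\top g_{j-1}^k)^2,$$
$$\bar z_{j,e}=a_{j,e}\sum_{k=1}^m\mathsf E_*\big[(v_e^\top g_{j-1}^k)(v_e^\top g_{j-1}^{k-1})\big].$$
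The number $\sigma_{j,e}$ is determined before step $j$. The difference $g_j^k-f_j^k=\sum_{i\le j}\zeta_i^k$ is centered and has covariance at most $I$. It is independent of $f_j^k$ and of level $k-1$. Therefore

$$\sigma_{j,e}\le m+1+\sum_{k=1}^m\mathsf E_*(v_e^\top f_{j-1}^k)^2.\tag{5}$$

*Step 1: the tests are accurate.* By Fact A3 and the choice of $C_2$, with probability at least $1-\delta/(3J)$ both batch averages of $U_e$ lie in $[\sigma_{j,e}/2,2\sigma_{j,e}]$ for all $j$ and $e$. On this event,
$$a_{j,e}=1\ \Rightarrow\ \sigma_{j,e}\le16m,\qquad\quad a_{j,e}=0\ \Rightarrow\ \sigma_{j,e}>2(m+1).$$
Since $|\Gamma_e|\le U_e$, we also have $|z_{j,e}|\le32m$. So the learner receives $z_j$ unchanged.

*Step 2: regret.* Define
$$D_j=\sum_{e:\ \sigma_{j,e}\le16m}(w_e-h_{j,e})(\bar z_{j,e}-z_{j,e}).$$
Condition on everything before the second batch of step $j$. Then $D_j$ is centered. Its subexponential norm is $O(mW)$, by Fact A3, $|\Gamma_e|\le U_e$ and the triangle inequality. Fact A4 bounds all partial sums of the $D_j$ by $O(mW\sqrt{s\ell})$, except with probability $\delta/(3J)$.

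On the event of Step 1, the terms omitted from $D_j$ are zero. Adding the regret bound of Fact A5 gives

$$\sum_{j\le t}\langle w-h_j,\bar z_j\rangle\le C_0\,mW\sqrt{s\ell}\qquad\text{for all }t\le s,\tag{6}$$

where $C_0$ does not depend on $c,C_1,C_2,C_3$. Steps 3–5 assume both events.

*Step 3: the potential stays small.* We have $f_j^k=f_{j-1}^k+\eta X_jg_{j-1}^{k-1}$. By the independence noted above,
$$\mathsf E_*\langle f_{j-1}^k,X_jg_{j-1}^{k-1}\rangle=\mathsf E_*\langle g_{j-1}^k,X_jg_{j-1}^{k-1}\rangle.$$
Consequently
$$\Psi_j-\Psi_{j-1}=2\eta\langle w-h_j,\bar z_j\rangle+\eta^2\sum_{k=1}^m\mathsf E_*\|X_jg_{j-1}^{k-1}\|^2.$$
Cauchy–Schwarz and $M(w+h_j)\preceq2I$ give, for every vector $g$,
$$\|X_jg\|^2\le2\sum_ea_{j,e}(w_e+h_{j,e})(v_e^\top g)^2.$$
The last sum in the increment is thus at most $2\cdot2W\cdot16m$. By (6) and $\Psi_0=0$,
$$\Psi_t\le(2C_0c+64c^2)\,mW\le mW/2\qquad\text{for all }t\le s,$$
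provided $c$ is small enough.

*Step 4: half of the mass is settled.* If $a_{j,e}=0$, the sum in (5) exceeds $m+1$. Since $M(w)\preceq I$,
$$(m+1)\sum_{e:\,a_{j,e}=0}w_e\le\sum_{k=1}^m\mathsf E_*\big[(f_{j-1}^k)^\top M(w)f_{j-1}^k\big]\le\Psi_{j-1}\le mW/2.$$
Averaging over $j$ proves the first claim.

*Step 5: the average residual is small.* Apply Lemma 8 with $Y_j=\eta X_j$, noting that $\sum_j\|Y_j\|^2\le\eta^2s\le1$. Induction gives $\mathsf E_*[g_j^k\mid g^0]=S_j^kg^0$, and hence $\mathsf E_*[f_j^m\mid g^0]=S_j^mg^0$. By Jensen's inequality,
$$\|S_j^m\|^2\le\|S_j^m\|_F^2\le\Psi_j\le mn\le4^m/s.$$
The lemma now yields
$$\|M(\bar a\circ w)-M(\bar h)\|=\Big\|\frac1s\sum_jX_j\Big\|\le\frac{4m}{\eta s}\le\frac\gamma{2J}.$$

*Step 6: clipping has no effect.* Condition on the history before any given probe. Within that probe, $v_e^\top g_{i-1}^{k-1}$ is a centered Gaussian of variance at most $\sigma_{i,e}$. If $\sigma_{i,e}\le16m$, it leaves $[-\theta,\theta]$ with probability at most $2e^{-\theta^2/(32m)}$.

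There are at most $2rs^2mN$ such quantities. For large $C_3$, all of them stay in the interval except with probability $\delta/(3J)$. On the event of Step 1, they include every term of (4) with $a_{i,e}=1$. The clipped and unclipped processes, run with the same randomness, then coincide. The three failure probabilities sum to $\delta/J$. ∎

**Proof of Proposition 4.** If $w\ge0$ and $M(w)\preceq I$, then $\|w\|_1=\mathrm{Tr}\,M(w)\le n$, so $w\in\mathcal P_n$. By Lemma 9 and induction, all $J$ phases succeed with probability at least $1-\delta$. Their errors total at most $\gamma/2$. The remaining vector has mass at most $2^{-J}n\le\gamma/2$, which bounds the norm of its matrix. This proves accuracy.

Now let $w\in\mathbb R^N$ be arbitrary. The output is nonnegative because every $h_j$ is. The vector used in a phase is the input multiplied entrywise by public factors in $[0,1]$. After removing public terms and multiplying by $\sqrt s$, each instance of (4) is a Gaussian query whose columns have norm at most $\sqrt s\,\eta\theta$. There are at most $2Jrms^2$ such queries, and no other step reads the input. Thus
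$$\mu_e^2\le2Jrms^3\eta^2\theta^2=O(\ell^4s^2)=O(\ell^{14}/\gamma^4).\qquad∎$$

### B.2 Privacy Proof of Algorithm 1

**Proof of Lemma 5.** Put $d_j=2^j\sqrt\Lambda/\mu_+$ for $0\le j<K$. Let $Z_e=\sum_jd_jZ_{e,j}$, where the $Z_{e,j}$ are independent integers with $\Pr[Z_{e,j}=i]\propto\exp(-\Lambda|i|)$. Each is nonzero with probability at most $2\exp(-\Lambda)$, so $\Pr[Z\ne0]\le\delta/3$.

Fix a transcript $o$. This fixes all the query matrices. For a normalizing constant $c_0$ independent of $w$,
$$Q_w(o)=c_0\,\mathsf E_Z\exp\Big(-\frac12\sum_i\|o_i-Y_i(w+Z)\|^2\Big).$$
Fix $w$ and $e$, and put $\mu=\mu_e(o)$ and $\phi(t)=\ln Q_{w+t\mathbf 1_e}(o)$. This function is finite and has two properties.

- The function $\psi(t)=\phi(t)+\mu^2t^2/2$ is convex, because it is the logarithm of a mixture of exponentials of affine functions of $t$.
- For all $j$ and $t$, we have $|\phi(t+d_j)-\phi(t)|\le\Lambda$. Indeed, shifting $Z_{e,j}$ by one changes its probability by a factor of at most $\exp(\Lambda)$.

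Choose $d=d_j$ with $\sqrt\Lambda/\mu\le d\le2\sqrt\Lambda/\mu$. By convexity, the one-sided derivatives of $\psi$ at $t$ lie between $(\psi(t)-\psi(t-d))/d$ and $(\psi(t+d)-\psi(t))/d$. Subtracting $\mu^2t$ shows that the one-sided derivatives of $\phi$ have absolute value at most
$$\frac\Lambda d+\frac{\mu^2d}2\le2\sqrt\Lambda\,\mu.$$
Integrating, one coordinate at a time, proves the lemma. ∎

**Proof of item 1 and the first part of item 3.** Consider Steps 2–4 of Algorithm 1 on an arbitrary real input. They form a Gaussian query algorithm. We always have $\bar w\ge0$, so $B\succ0$.

For $u\in T$ we have $B\succeq\omega\mathbf 1_u\mathbf 1_u^\top$, and hence $(B^{-1})_{uu}\le1/\omega$. The loop in Step 3(a) therefore never adds a vertex twice. When it ends, every pair $e=\{u,v\}$ satisfies
$$\rho_e\le\tfrac12\Big(\sqrt{(B^{-1})_{uu}}+\sqrt{(B^{-1})_{vv}}\Big)^2\le8/\omega.$$

Let $1\le\kappa=O(\ell^7/\varepsilon^2)$ bound the exposures of one call to ESTIMATE, and let $\rho_{t,e}$ be the value of $\rho_e$ in round $t$. Step 2 has exposure $\delta/\omega$. Hence
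$$\mu_-:=\frac\delta\omega\ \le\ \mu_e(o)\ \le\ \frac\delta\omega+\kappa\sqrt{t_*}\,\max_t\rho_{t,e}\ \le\ \frac{9\kappa\sqrt{t_*}}\omega=:\mu_+ .$$
The ratio $\mu_+/\mu_-$ does not depend on $\omega$, and it gives $\Lambda=O(\ell)$ in Lemma 5. Set
$$\omega=\frac{18\kappa\sqrt{t_*\Lambda}}\alpha=O\!\left(\frac{\ell^8}{\alpha\varepsilon^2}\right),$$
and take $Z$ from that lemma. The density inequality in item 3 holds with
$$\alpha_e(o)=2\sqrt\Lambda\,\mu_e(o)=\alpha\,\mu_e(o)/\mu_+\le\alpha.$$
The output is a function of the transcript, so it is $(\alpha,0)$-differentially private. ∎

### B.3 Finishing the Proof of Theorem 3

Condition on $Z=0$. Write $L=L_{\mathcal G}$. Let $\bar L_t$ and $T_t$ be the values of $L_{\bar w}$ and $T$ after round $t$, and put $A_t=L+\lambda_tI+\omega I_{T_t}$. We prove by induction that
$$\pm(\bar L_t-L)\preceq\tfrac\varepsilon4A_t.$$

**Base case.** We have $\mathsf E\|\bar L_0-L\|\le2\sum_e\mathsf E|\bar w_e-w_e|\le n^2\omega/\delta$. By Markov's inequality, the norm is at most $3n^2\omega/\delta^2=\varepsilon\lambda_0/4$, except with probability $\delta/3$.

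**Inductive step.** At any moment of the loop in round $t$, let $A=L+\lambda_tI+\omega I_T$. Since $A_{t-1}\preceq2A$, the induction hypothesis gives
$$\tfrac12A\preceq B\preceq\tfrac32A.$$
After the loop, $L\preceq A_t\preceq H\preceq3A_t$. In particular $M(\rho\circ w)=H^{-1/2}LH^{-1/2}\preceq I$. By Proposition 4, except with probability $\delta/(3t_*)$,
$$\pm(\bar L_t-L)\preceq\tfrac\varepsilon{12}H\preceq\tfrac\varepsilon4A_t.$$
Including the event $Z\ne0$, the total failure probability is at most $\delta$. Assume from now on that no failure occurs.

**The landmarks are separated.** Suppose $u$ is added while $v\in T$. Just before the addition, $(A^{-1})_{uu}\ge\frac12(B^{-1})_{uu}>2/\omega$. If $R=R_{\mathcal G}(\{u,v\})$ is finite, then every $x$ satisfies
$$x_u^2\le\big(\sqrt{R\,x^\top Lx}+|x_v|\big)^2\le(R+1/\omega)(x^\top Lx+\omega x_v^2)\le(R+1/\omega)\,x^\top Ax.$$
Thus $(A^{-1})_{uu}\le R+1/\omega$, which forces $R>1/\omega$.

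**Removing the regularizer.** Let $A=A_{t_*}$ and $T=T_{t_*}$. Then $\mathrm{Tr}\,A^{-1}\le\frac32\mathrm{Tr}\,B^{-1}\le6n/\omega$, so $A\succeq\frac\omega{6n}I$. Since $\lambda_{t_*}\le\omega/(12n)$, we obtain $\lambda_{t_*}I\preceq A/2$, and therefore
$$A\preceq2(L+\omega I_T).$$
As $L$ is singular, $T$ is nonempty. The induction now gives $\pm(\bar L_{t_*}-L)\preceq\frac\varepsilon2(L+\omega I_T)$. The quadratic form on the left is unchanged when a constant is added to all coordinates. Minimizing the right side over that constant and using (2),

$$\pm(\bar L_{t_*}-L)\preceq\frac\varepsilon2\Big(L+\frac\omega{|T|}L_T\Big).\tag{7}$$

Step 4 loses a further factor $1\pm\varepsilon/3$. Since $(1+\varepsilon/3)(1+\varepsilon/2)\le1+\varepsilon$ and $(1-\varepsilon/3)(1-\varepsilon/2)\ge1-\varepsilon$, inequality (3) follows.

**Resistance bounds the privacy loss.** In every round $H\succeq L$, so
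$$\rho_{t,e}=\max\{(b_e^\top x)^2:x^\top Hx\le1\}\le R_{\mathcal G}(e).$$
The exposure bound in Appendix B.2 then gives $\alpha_e(o)\le\alpha\delta+\alpha\omega R_{\mathcal G}(e)$. This completes item 3. The edge count and running time follow from Fact A1 and Proposition 4. ∎

### B.4 Proof of Theorem 7

We use a reconstruction attack [22] with random signs, as in the worst-case cut lower bound of [6]. Harmonic extension lets us run it inside an arbitrary graph.

Let $\tau=\lceil1/\alpha\rceil$. Place $\lfloor|T|/(2k)\rfloor$ vertex-disjoint copies of $K_{k,k}$ in $T$, and let $E$ be their edge set. Then $|E|\ge k|T|/4$. For $\chi\in\{0,1\}^E$, form $\mathcal G_\chi$ by adding weight $\tau\chi_e$ to each $e\in E$.

Suppose that, for every $\chi$, the distortion is at most $\sqrt k|T|/(4000\alpha)$ with probability at least $19/20$. This threshold is at most $\tau|E|/(1000\sqrt k)$.

**Test vectors.** By Fact A2, the Schur complement of $\mathcal G$ on $T$ has total weight at most $k|T|/\alpha\le4\tau|E|$. For $y\in\{\pm1\}^T$, let $x$ be its harmonic extension in $\mathcal G$. Then $x^\top L_{\mathcal G_\chi}x\le20\tau|E|$. Also, $x^\top L_{\mathcal F}x$ is at most four times the total weight of any graph $\mathcal F$. On a successful run, every such $x$ therefore satisfies
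$$|x^\top(L_{\widetilde{\mathcal G}}-L_{\mathcal G_\chi})x|\le\xi:=\frac{24\,\tau|E|}{1000\sqrt k}.$$

**Decoding.** From the output, choose the first $\widehat\chi\in\{0,1\}^E$ that satisfies all these inequalities, or $0$ if there is none. Put $d=\chi-\widehat\chi$. On a successful run,
$$\Big|\sum_{uv\in E}d_{uv}(1-y_uy_v)\Big|\le\xi/\tau\qquad\text{for all }y.$$
Negating $y$ on all left vertices and subtracting gives $|\sum_{uv\in E}d_{uv}y_uy_v|\le\xi/\tau$.

Let $n_u\le k$ count the wrong bits at the left vertex $u$. Choose the right signs uniformly at random and the left signs optimally. Khintchine's inequality gives
$$\frac\xi\tau\ge\sum_u\sqrt{n_u/2}\ge\frac{\|d\|_1}{\sqrt{2k}}.$$
Hence $\|d\|_1\le0.034|E|$ on a successful run. For uniformly random $\chi$, the expected fraction of wrong bits is at most $0.034+0.05<0.1$.

**Contradiction with privacy.** Changing one bit takes $\tau\le2/\alpha$ neighboring steps. By group privacy, the two output distributions satisfy the privacy inequality with parameters $(2,0.15)$. The probability $q$ of decoding any fixed bit incorrectly thus obeys $1-q\le\exp(2)\,q+0.15$. This gives $q>0.1$, a contradiction. ∎
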